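# Minimax rates for treatment effect variable importance in logistic models too large to be learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effect variable importance measures (TE-VIMs) attribute variation in the conditional average treatment effect (CATE) to subsets of covariates. The usual estimators require the CATE to be learned faster than $n^{-1/4}$. We determine how far this requirement can be relaxed when the propensity score and outcome follow logistic models with $K$ features, with linear predictors bounded in mean square and no sparsity. We assume a known covariate law, and features which are either sub-Gaussian or fixed-order interactions of bounded functions of independent covariates. TE-VIMs can then be estimated at rate $n^{-1/2}+\sqrt K/n$, provided the CATE variance is bounded away from zero. Root-$n$ estimation is thus possible for $K=O(n)$ and consistency for $K=o(n^2)$, whereas the usual requirement forces $K=o(\sqrt n)$. For independent binary covariates with frequencies bounded away from zero and one, and interactions of order at least two, the frequencies need not be known. The rate is minimax for the CATE variance, and for every nontrivial TE-VIM in interaction models with balanced binary covariates. Our estimators are explicit but not computationally practical.

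## 1 Introduction

Investigators who find that a treatment acts differently in different patients usually want to know which characteristics are responsible. Let $Y$ be an outcome, $A$ a binary exposure and $X$ a vector of $p$ covariates. Write $\pi(x)\equiv E(A|X=x)$ and $\mu(a,x)\equiv E(Y|A=a,X=x)$. Under consistency, exchangeability and positivity, the CATE is $\tau(x)=\mu(1,x)-\mu(0,x)$.

Hines et al. (2022) measure the importance of the covariates indexed by $s\subseteq\{1,\dots,p\}$ through

$$\Theta_s\equiv E[\text{var}\{\tau(X)|X_{-s}\}],\qquad \Psi_s\equiv\Theta_s/\Theta_p ,$$

where $X_{-s}$ contains the remaining covariates and $\Theta_p\equiv\text{var}\{\tau(X)\}$ is the variance of treatment effect (VTE) of Levy et al. (2021). Their estimators adapt the regression importance estimators of Williamson et al. (2021), with a learned pseudo-outcome standing in for the individual effect. The theory rests on two assumptions. The first, (A1), asks for CATE estimates with error $o_P(n^{-1/4})$. The second, (A2), asks for the product of the propensity score and outcome errors to be $o_P(n^{-1/2})$.

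These assumptions are demanding even for correctly specified parametric models. With $K$ unrestricted coefficients, (A1) can hold uniformly only if $K=o(\sqrt n)$. Once $K$ is of order $n$, none of $\pi$, $\mu$ and $\tau$ can be estimated uniformly consistently.

In linear regression with known covariance, it is well understood that explained variance can be estimated at rate $n^{-1/2}+\sqrt K/n$, without learning the regression function (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). That argument uses the fact that the coefficients are means of observed quantities, which fails under confounding or a nonlinear link. The extensions we know of rely on linear predictors being exactly or asymptotically Gaussian (Kong and Valiant, 2018; Celentano and Wainwright, 2023; Chen et al., 2025). This excludes, for example, general interaction models.

We show that Gaussianity is unnecessary. Suppose that the covariate law is known, and that the features are sub-Gaussian or are fixed-order interactions of bounded functions of independent covariates. Then $\Theta_s$ can be estimated at the linear regression rate from observational data, under a logistic propensity score and a logistic or linear outcome model with bounded coefficient norms. For logistic outcomes we give matching lower bounds which hold even in a randomised trial. In these models, the analogy between TE-VIMs and regression importance therefore survives when the pseudo-outcomes cannot be learned.

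Section 2 gives the upper bounds and the estimator, Section 3 the lower bounds, and Section 4 a comparison with earlier work. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivating the model

We observe $n$ iid copies $z_1,\dots,z_n$ of $Z=(Y,A,X)$. Let $V$ be a known $K$-dimensional space of functions of $X$, with orthonormal basis $b(x)\in\mathbb R^K$. We identify functions in $V$ with their coefficient vectors. Both $V$ and the law of $Z$ may change with $n$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor (the root sum of squared entries), $\|\cdot\|_q$ for the $L_q$ norm, and $\sigma(y)\equiv(1+e^{-y})^{-1}$. Fix $B,\kappa\ge1$, an integer $k\ge1$, and a known link $g$ which is either $\sigma$ or the identity. We assume the following.

**(B1)** $\pi=\sigma(\eta_A)$ and $\mu(a,\cdot)=g(\eta_a)$ for some $\eta=(\eta_A,\eta_1,\eta_0)\in V^3$ with $|\eta|\le B$. Also $E(Y^4)\le B$.

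**(B2)** There are known linear maps $D_0,\dots,D_k$ from $V$ to vector-valued functions of $X$, with $D_0v=v$, such that whenever $\|v\|_2\le1$ we have $|D_kv|\le\kappa$ and

$$Pr(|D_lv|>\kappa tu,\ |D_{l+1}v|\le t)\le2e^{-u^2}\qquad(0\le l<k,\ t\ge1,\ u>0).$$

**(B3)** The law of $X$ is known.

Assumption (B1) allows every coefficient to be non-zero, and does not bound $\pi$ away from zero or one. Assumption (B3) is familiar from model-X importance analyses (Zhang and Janson, 2020). Assumption (B2) says that each function in a chain is sub-Gaussian on the event that the next is bounded. It covers two settings.

*Sub-Gaussian features.* If $Pr(|v(X)|>\kappa u)\le2e^{-u^2}$ for all $v\in V$ of unit norm, take $k=1$ and $D_1=0$. Dependence between the features is otherwise unrestricted.

*Interaction models.* Let $X_1,\dots,X_p$ be independent. For each $j$, let $\{e_{ja}(X_j)\}_a$ be orthonormal mean-zero functions with $\sum_ae_{ja}^2\le\kappa_0^2$. Let $V$ lie in the span of products of such functions over at most $k$ distinct covariates. Appendix A verifies (B2) with $\kappa=2+2\kappa_0$. For $k\ge2$ the linear predictors can be far from Gaussian, and for $k\ge3$ their tails can be heavier than exponential.

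### 2.2 Rate-optimal estimation

Throughout, $C$ and $c$ are positive constants which depend only on $(B,\kappa,k)$ unless stated otherwise, and

$$r\equiv\sqrt K/n,\qquad\rho\equiv n^{-1/2}+r .$$

**Theorem 1** *Under (B1)–(B3), for every $s$ and $n$ there is an estimator $\hat\Theta_s$ such that*

$$\hat\Theta_s-\Theta_s=n^{-1}\sum_{i=1}^n\phi_s(z_i)+R_n,$$

*where $E\{\phi_s(Z)\}=0$, $\|\phi_s\|_3\le C$ and $\|R_n\|_2\le C\sqrt K/n$. In particular $\|\hat\Theta_s-\Theta_s\|_2\le C\rho$. The same holds for the average treatment effect (ATE).*

Given $v_0>0$, let $\hat\Psi_s$ be $\hat\Theta_s/\max(\hat\Theta_p,v_0)$ truncated to $[0,1]$.

**Corollary 1** *Under (B1)–(B3), if $\Theta_p\ge v_0$ then $\|\hat\Psi_s-\Psi_s\|_2\le C\rho/v_0$. If $\Theta_p\ge2v_0$ and $K=o(n)$, then $\hat\Psi_s$ is asymptotically linear with influence curve $(\phi_s-\Psi_s\phi_p)/\Theta_p$. When the variance of this curve is bounded away from zero, the standardised estimator is asymptotically normal.*

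The curve $\phi_s$ need not be the efficient influence curve of Hines et al. (2022), and we make no claim of efficiency. The next result removes (B3) in one natural case.

**Theorem 2** *Let the covariates be independent and binary, with unknown frequencies in $[q_0,1-q_0]$ for some $q_0>0$. Let $V$ consist of all interactions of order at most $k$, where $2\le k\le p$. Under (B1), there is an estimator with $\|\hat\Theta_s-\Theta_s\|_2\le C\rho$, where $C$ depends only on $(B,k,q_0)$. If $\Theta_p\ge v_0$ then $\|\hat\Psi_s-\Psi_s\|_2\le C\rho/v_0$.*

With pairwise interactions, for instance, each working model has about $p^2/2$ coefficients, yet consistency only requires $n/p\to\infty$.

### 2.3 Proposed algorithm

For a constant $\omega$, define

$$U\equiv\big(\omega A\,b(X),\ AY\,b(X),\ (1-A)Y\,b(X)\big),\qquad\theta\equiv E(U).$$

Under (B1) and (B3), $\theta=H(\eta)$ for the known map

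$$H(\eta)\equiv\Big(\omega E\{\sigma(\eta_A)b\},\ E\{\sigma(\eta_A)g(\eta_1)b\},\ E[\{1-\sigma(\eta_A)\}g(\eta_0)b]\Big).$$

Let $X'$ be a conditionally independent copy of $X$ given $X_{-s}$. Then

$$\Theta_s=G(\eta)\equiv\tfrac12E[\{\tau(X)-\tau(X')\}^2]$$

is also a known function of $\eta$. We cannot solve $H(\eta)=\theta$ using the sample mean of $U$, whose error is of order $\sqrt{K/n}$. Instead we solve it symbolically, as a polynomial in $\theta$, and estimate the resulting polynomial without bias. The constants $\omega,\gamma,i_0$ and the integer $L$ below are specified in Appendix D.

**Algorithm 1**

(1) Set $\ell=\lceil12\log(1/\rho)\rceil$. Replace $H$ and $G$ by the polynomial approximations $\tilde H$ and $\tilde G$ of Lemma 4.

(2) Treat $\theta$ as an indeterminate and start from $\eta=0$. With $\nabla\tilde H$ denoting the Jacobian, apply

$$\eta\leftarrow\eta+\gamma\sum_{i=0}^{m-1}\{I-\gamma\nabla\tilde H(\eta)\}^i\{\theta-\tilde H(\eta)\}\tag{1}$$

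first $i_0$ times with $m=1$, and then $\lceil\log_2\ell\rceil$ times with $m=L$.

(3) Substitute the result into $\tilde G$. This gives a polynomial $\tilde F(\theta)=\sum_jT_j[\theta,\dots,\theta]$, with $T_j$ symmetric and $j$-linear.

(4) Return $\hat\Theta_s=\sum_j\binom nj^{-1}\sum_{i_1<\dots<i_j}T_j[U_{i_1},\dots,U_{i_j}]$.

Three observations explain why this works.

First, the $j$th order term of the U-statistic has variance of order $|\nabla^j\tilde F|^2/n^j$. Bounded derivatives alone give only $|\nabla^j\tilde F|^2\lesssim K^{j-1}$, which is too weak when $K\gg n$. We use a norm on multilinear maps which gives $K^{j/2}$ instead, and which is submultiplicative under composition. The bound therefore survives the iteration (1).

Second, with $m=L$ the update is nearly a Newton step. Only $O\{\log\log(1/\rho)\}$ compositions are needed, so the degree of $\tilde F$ is $\rho^{-o(1)}$.

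Third, a polynomial in $\eta_A(X)$ alone is not adequate for approximating $\sigma\{\eta_A(X)\}$ when $k\ge3$. Indeed, polynomials in the cube of a normal variable are not dense in $L_2$ (Berg, 1988). We multiply by polynomial cut-offs in the quantities $|D_l\eta_A|^2$, each of which controls the growth of the preceding factor.

## 3 Lower bounds

**Theorem 3** *Let $g=\sigma$, let $Y$ be binary, and fix any covariate law and any $V$ satisfying (B2), containing the constants, and with $K\ge2$. Infima below are over all estimators, and suprema are over laws satisfying (B1).*

*(a) $\inf\sup\|\hat\Theta_p-\Theta_p\|_2\ge c\min(1,\rho)$.*

*(b) Let $X$ be uniform on $\{-1,1\}^p$, let $V$ consist of all interactions of order at most $k$, and let $s$ be any non-empty proper subset. Then $\inf\sup\|\hat\Psi_s-\Psi_s\|_2\ge c\min(1,\rho)$, even when the supremum is restricted to $\Theta_p\ge1/100$.*

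*(c) If $K\ge4$ then $\inf\sup Pr\{\|\hat\tau-\tau\|_2\ge c\min(1,\sqrt{K/n})\}\ge1/2$, where the norm is over $X$. The same holds for $\mu(1,\cdot)$ and for $\pi$.*

*Parts (a) and (b) continue to hold when it is known that $\pi=1/2$.*

Parts (a) and (b) match the upper bounds, so unknown logistic confounding costs nothing in rate. Part (b) applies to a single covariate in a model without interactions, although only three coefficients then involve that covariate. In the setting of (b) we obtain the following thresholds for uniform guarantees.

| Task | Condition |
|---|---|
| Satisfying (A1) | only if $K=o(\sqrt n)$ |
| Consistent estimation of $\tau$ or $\pi$ | only if $K=o(n)$ |
| Root-$n$ estimation of $\Psi_s$ | if and only if $K=O(n)$ |
| Consistent estimation of $\Psi_s$ | if and only if $K=o(n^2)$ |

Some restriction such as (B2) is necessary. If interactions of every order are included, the threshold for consistency falls from $n^2$ to at most $n^{1+o(1)}$.

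**Proposition 1** *Let $X$ be uniform on $K$ points, let $V$ contain all functions of $X$, and let $g=\sigma$. If $K\to\infty$ and $n\le K^{1-\epsilon}$ for a fixed $\epsilon>0$, then no estimator of the VTE is uniformly consistent under (B1).*

## 4 Related work and extensions

The closest results are those of Chen et al. (2025), who also identify causal parameters from moments such as $E\{Ab(X)\}$. They obtain root-$n$ inference when $K$ is proportional to $n$, using Stein's lemma to reduce the problem to a few equations. Their covariates are Gaussian, or are linear transformations of independent sub-Gaussian variables with suitably diffuse coefficients. No such reduction is available under (B2), so we invert all $3K$ equations. Their estimators are easy to compute, whereas ours are U-statistics of growing order.

The closest technique is that of Lee et al. (2023), who estimate the optimal value of a linear bandit from randomised actions, with sample size of order $\sqrt K$ at fixed accuracy. They combine polynomial approximation with U-statistics, a strategy which goes back to Lepski et al. (1999). Their variance bound concerns moments of linear predictors whose coefficients are observed means. Lemmas 1 and 2 extend this kind of bound to compositions, and hence to implicitly defined coefficients.

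Higher-order influence functions (Robins et al., 2008) and iterated bias correction (Koltchinskii, 2022) also weaken conditions such as (A1). They expand around initial estimates, which by Theorem 3(c) cannot be uniformly consistent once $K$ is of order $n$.

Two further ideas are borrowed. Measuring a tensor through its tensor square is in the spirit of Pisier (1996). Controlling a polynomial through a chain of lower order polynomials follows Kim and Vu (2000).

We do not know whether Theorem 1 can be attained in polynomial time, or how quickly $k$ may grow. Assumption (B3) cannot simply be deleted: with unknown covariance, explained variance is not consistently estimable even in Gaussian linear regression when $K\ge n^{1+\epsilon}$ (Verzelen and Gassiat, 2018).

## 5 Conclusion

In logistic models satisfying (B1)–(B3), with VTE bounded away from zero, TE-VIMs can be estimated at rate $n^{-1/2}+\sqrt K/n$, and this rate cannot in general be improved. Root-$n$ estimation extends from $K=o(\sqrt n)$ to $K=O(n)$, and consistency to $K=o(n^2)$. An observational study can therefore determine how much each covariate contributes to effect heterogeneity while being far too small to estimate the CATE or the propensity score.

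## A The feature condition

### Moments

Fix $u\ge1$ and put $t_k=\kappa$ and $t_l=\kappa ut_{l+1}$. For $\|v\|_2\le1$, consider the largest $l$ with $|D_lv|>t_l$. Then (B2) gives

$$Pr(|D_lv|>t_l\text{ for some }l)\le2ke^{-u^2}.\tag{2}$$

Integrating this bound,

$$\|D_lv\|_q\le Cq^{k/2}\|v\|_2\qquad(v\in V,\ q\ge1,\ 0\le l\le k).\tag{3}$$

### Interaction models

Let $f$ be vector-valued, with coordinates that are interactions of order at most $l$. Grouping products by their largest covariate index gives

$$f=E(f)+\sum_j\sum_ae_{ja}(X_j)f_{ja}(X_1,\dots,X_{j-1}).$$

The vector $\partial f\equiv(f_{ja})_{j,a}$ has order at most $l-1$, and $\|\partial f\|_2\le\|f\|_2$. Set $D_l=\partial^l$. If $\|v\|_2\le1$, then $|E(D_lv)|\le1$ and $D_kv$ is constant.

The partial sums over $j$ form a martingale $M_j$. Its increments have norm at most the predictable quantity $c_j=\kappa_0(\sum_a|f_{ja}|^2)^{1/2}$. We argue as in Pinelis (1994). We have

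$$|M_j|^2\le|M_{j-1}|^2+c_j^2+2\langle M_{j-1},M_j-M_{j-1}\rangle,$$

where the inner product has conditional mean zero and modulus at most $|M_{j-1}|c_j$. Since $y\mapsto\cosh(\lambda\sqrt y)$ is convex and increasing,

$$E\{\cosh(\lambda|M_j|)\,|\,X_1,\dots,X_{j-1}\}\le\cosh(\lambda|M_{j-1}|)\cosh(\lambda c_j).$$

Hence $E\{\cosh(\lambda|f-Ef|)\exp(-\lambda^2\kappa_0^2|\partial f|^2/2)\}\le1$. Optimising over $\lambda$ gives

$$Pr(|f-Ef|>w,\ |\partial f|\le t)\le2\exp\{-w^2/(2\kappa_0^2t^2)\}.$$

With $f=D_lv$ and $\kappa=2+2\kappa_0$, this proves (B2) for $u\ge1/2$. For smaller $u$ the bound in (B2) exceeds one.

## B A norm which is stable under composition

For a $j$-linear form $T$ on a product of Euclidean spaces, define

$$\|T\|_\star\equiv\sup\big\{|T(A_1\cdot,\dots,A_j\cdot)|:\ |A_iA_i^\top|\le1\text{ for all }i\big\},$$

where the $A_i$ are square matrices. A vector-valued map is identified with a form having one more argument, and a matrix-valued map with a form having two more. For forms $T,T'$ on the same spaces, let $T\otimes T'$ be the multilinear form on matrices determined by

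$$(T\otimes T')(u_1v_1^\top,\dots,u_jv_j^\top)=T(u_1,\dots,u_j)\,T'(v_1,\dots,v_j).$$

**Lemma 1**

*(i) $\|\cdot\|_\star$ is a norm, is invariant under permutation of arguments, and dominates the operator norm. For a $j$-linear form on $\mathbb R^d$, $|T|\le d^{j/4}\|T\|_\star$.*

*(ii) $|(T\otimes T')(M_1,\dots,M_j)|\le\|T\|_\star\|T'\|_\star\prod_i|M_i|$, and $\|T\|_\star^2$ is the operator norm of $T\otimes T$.*

*(iii) $\|\cdot\|_\star$ is the Euclidean norm on vectors and the operator norm on matrices. It is submultiplicative when forms are multiplied, or when one multilinear map is substituted into an argument of another.*

*Proof.* For (i), the norm and invariance properties are immediate. The two inequalities follow by taking the $A_i$ to be rank-one projections, or $d^{-1/4}I$.

For (ii), let $|M_i|=1$. The singular value decomposition gives $M_i=A_iB_i^\top$ with $|A_iA_i^\top|=|B_iB_i^\top|=1$. Then $(T\otimes T')(M_1,\dots,M_j)$ is the Euclidean inner product of $T(A_1\cdot,\dots,A_j\cdot)$ and $T'(B_1\cdot,\dots,B_j\cdot)$, so Cauchy–Schwarz gives the inequality. Taking $T'=T$ and $B_i=A_i$ gives the identity.

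For (iii), a vector $v$ and a matrix $S$ have tensor squares $M\mapsto v^\top Mv$ and $M\mapsto SMS^\top$, with norms $|v|^2$ and $\|S\|_{op}^2$. Tensor squaring commutes with products and with substitution, as is seen on rank-one matrices. The claim follows from (ii), since operator norms are submultiplicative. ∎

**Lemma 2** *Let $w$ be a random $j$-linear form and $J_1,\dots,J_j$ random matrices, with arbitrary dependence. Suppose $\|J_ih\|_{2j}\le a|h|$ for all $i$ and $h$. Then $T(h_1,\dots,h_j)\equiv E\{w(J_1h_1,\dots,J_jh_j)\}$ satisfies*

$$\|T\|_\star\le a^j\{E(\|w\|_\star^2)\}^{1/2}.$$

*Proof.* Let bars denote an independent copy. Then

$$(T\otimes T)(M_1,\dots,M_j)=E\{(w\otimes\bar w)(J_1M_1\bar J_1^\top,\dots,J_jM_j\bar J_j^\top)\}.$$

For a fixed matrix $M$, write $|J_iM|^2$ as a sum over columns. Minkowski's inequality in $L_j$ gives $\|J_iM\|_{2j}\le a|M|$. Applying this twice, $\|J_iM\bar J_i^\top\|_{2j}\le a^2|M|$.

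By Lemma 1(ii), Hölder's inequality and the independence of $w$ and $\bar w$, the display is at most $E(\|w\|_\star^2)\,a^{2j}\prod_i|M_i|$ in modulus. ∎

### Majorants and complexity

Expand a polynomial map as $F(x+h)=\sum_jF_j(x)[h,\dots,h]$, with $F_j(x)$ symmetric. Its *majorant* at $x$ is the series $\sum_{j\ge0}\|F_j(x)\|_\star z^j$.

By Lemma 1, symmetrisation does not increase $\|\cdot\|_\star$, and the following bounds hold coefficientwise:

- The majorant of a sum or product is at most the sum or product of the majorants.
- The majorant of $F\circ F'$ at $x$ is at most that of $F$ at $F'(x)$, evaluated at the non-constant part of the majorant of $F'$ at $x$.

For $L\ge1$, say that $F$ has *complexity at most $L$ at $x$* if its degree is at most $L$ and $\|F_j(x)\|_\star\le L^j$ for all $j\ge1$. Composing $L_1z/(1-L_1z)$ with $L_2z/(1-L_2z)$ gives $L_1L_2z/\{1-L_2(1+L_1)z\}$. Therefore

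$$\text{maps of complexities at most }L_1\text{ and }L_2\text{ compose to one of complexity at most }2L_1L_2.\tag{4}$$

## C Polynomial approximation

We use three classical facts.

- If $f$ is analytic and bounded by one in the ellipse with foci $\pm1$ and semi-axes summing to $\varrho>1$, its Chebyshev truncation of degree $m$ has error at most $2\varrho^{-m}/(\varrho-1)$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).
- A polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $(2|y|)^m$ for $|y|\ge1$.
- On an interval of length one, a polynomial of degree $m$ satisfies Markov's inequality $\sup|P'|\le2m^2\sup|P|$.

**Lemma 3** *Fix $q\ge1$ and let $a$ be a sufficiently large integer. Let $f$ be real on the real line, and analytic with $|f|\le1$ on $\{|\mathrm{Im}\,z|\le1/a\}$. There is a polynomial $P$ of degree at most $a^7$, even if $f$ is even, with $|P(y)|\le2(1+|y|)^{a^7}$ and the following property. If a random variable $S$ and an event $\mathcal E$ satisfy $Pr(|S|>u,\mathcal E)\le2\exp(-u^2/\sqrt a)$ for all $u>0$, then*

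$$\Big\|1_{\mathcal E}\sup_{|y-S|\le1}|P(y)-f(y)|\Big\|_q\le e^{-a}.$$

*Proof.* Take the Chebyshev truncation of degree $a^7$ on $[-a^4,a^4]$. Its error there is at most $2a^5(1+a^{-5})^{-a^7}\le e^{-a}/2$. Outside this interval $|P(y)|\le2(2|y|/a^4)^{a^7}$. This proves the growth bound and handles the event $|S|\le a^4/2$.

For $i\ge0$, the supremum is at most $3\cdot2^{(i+2)a^7}$ on the event $2^{i-1}a^4<|S|\le2^ia^4$. The intersection of this event with $\mathcal E$ has probability at most $2\exp(-4^{i-1}a^{15/2})$. Summing over $i$, these events contribute at most $(e^{-a}/2)^q$ to the $q$th moment when $a$ is large. ∎

**Lemma 4** *Assume (B2), and let $X$ and $X'$ each have the covariate law. Fix $R\ge1$, and a polynomial $Q$ in the values of the components of $\eta$ at $X$ and $X'$ and their images under $\sigma$. Let $\Gamma(\eta)$ be $E(Q)$ or $E\{Q\,b(X)\}$. For every sufficiently large integer $\ell$, there is a polynomial map $\tilde\Gamma$ such that, whenever $|\eta|\le R$,*

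$$|\tilde\Gamma(\eta)-\Gamma(\eta)|\le e^{-\ell},\quad\text{and }\tilde\Gamma\text{ has complexity at most }\ell^C\text{ at }\eta .$$

*Here $C$ and the threshold for $\ell$ depend only on $(\kappa,k,R,Q)$.*

*Proof.*

**Step 1: approximating $\sigma(v)$.** Enlarge $\kappa$ so that (B2) holds whenever $\|v\|_2\le R$. Fix $q\ge1$ and put

$$S_0=v(X),\quad S_l=|D_lv(X)|\ \ (l\ge1),\quad t_k=\kappa,\quad t_l=\kappa\ell t_{l+1},\quad a_0=\ell^{5k},\quad a_{l+1}=a_l^8 .$$

Let $f_0=\sigma$. For $1\le l<k$, define the even cut-off

$$f_l(y)=\sigma\{a_l(2t_l-y)\}\,\sigma\{a_l(2t_l+y)\}.$$

It is at least $1-2e^{-a_l}$ for $|y|\le t_l$, and at most $e^{-a_l}$ for $|y|\ge3t_l$.

Since $|\sigma|\le1$ on $\{|\mathrm{Im}\,z|\le1\}$, Lemma 3 applies to each $f_l$ with parameter $a_l$ and exponent $kq$. Call the resulting polynomial $P_l$, and set

$$\tilde\sigma\equiv\prod_{l<k}P_l(S_l),\qquad P_l^*\equiv\sup_{|y-S_l|\le1}|P_l(y)|,\qquad P^*\equiv\prod_{l<k}P_l^* .$$

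As $P_l$ is even for $l\ge1$, $\tilde\sigma$ is a polynomial in $v(X)$ and the squared norms $|D_lv(X)|^2$. Each $P_l$ has degree at most $m\equiv a_{k-1}^7\le\ell^C$.

Let $\Delta_l=\sup_{|y-S_l|\le1}|P_l(y)-f_l(y)|$ and $\mathcal E_l=\{S_l\le4t_l\}$, so that $\mathcal E_k$ always occurs. For large $\ell$ we have $(4\kappa t_{l+1})^2\le\sqrt{a_l}$. Thus (B2) and Lemma 3 give

$$\|1_{\mathcal E_{l+1}}\Delta_l\|_{kq}\le e^{-a_l}.$$

On $\mathcal E=\mathcal E_1\cap\dots\cap\mathcal E_k$ we have

$$P^*\le\prod_l(1+\Delta_l),\qquad\Big|\tilde\sigma-\prod_lf_l(S_l)\Big|\le\prod_l(1+\Delta_l)-1 .$$

By Hölder's inequality, the last expression has $L_q$ norm at most $Ce^{-a_0}$ on $\mathcal E$.

Off $\mathcal E$, consider the event that $l\ge1$ is the largest index for which $\mathcal E_l$ fails. On this event

$$P^*\le\Big(\prod_{i<l}P_i^*\Big)(e^{-a_l}+\Delta_l)\prod_{i>l}(1+\Delta_i).$$

The growth bound in Lemma 3 and (3) give $\|P_i^*\|_{kq}\le\exp(Ca_i^7\log a_i)$. Hence the $L_q$ norm of $P^*$ on this event is at most $\exp(Ca_{l-1}^7\log a_{l-1}-a_l)\le e^{-a_0}$.

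Finally, by (2), we have $S_l\le t_l$ for all $l\ge1$ except with probability $2ke^{-\ell^2}$. In that case $\mathcal E$ occurs, and $\prod_lf_l(S_l)$ is within $2ke^{-a_0}$ of $\sigma(v)$. Combining these bounds, for large $\ell$,

$$\|\tilde\sigma-\sigma(v)\|_q\le e^{-2\ell},\qquad\|P^*\|_q\le2.\tag{5}$$

Replace each occurrence of $\sigma$ in $Q$ by the corresponding $\tilde\sigma$. This defines $\tilde Q$ and $\tilde\Gamma$. With $q$ large enough in terms of the degree of $Q$, (3), (5) and Hölder's inequality give $\|\tilde Q-Q\|_2\le e^{-\ell}$. The error bound follows, by Bessel's inequality in the vector-valued case.

**Step 2: complexity.** Let $J\eta$ be the vector listing $D_0,\dots,D_{k-1}$ applied to each component of $\eta$, at $X$ and at $X'$. Then $J$ is a random matrix with $\|Jh\|_{q'}\le C(q')^{k/2}|h|$ for every $q'\ge1$. Moreover, $\tilde Q$ is a polynomial of degree at most $Cm$ in $y=J\eta$.

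By Markov's inequality on $[S_0,S_0+1]$, the majorant of $P_0$ at $S_0$ is at most $P_0^*e^{2m^2z}$. For $l\ge1$, regard $P_l$ as a polynomial in its squared argument and use the interval $[S_l^2,S_l^2+1]$. The squared norm has majorant at most $S_l^2+2S_lz+z^2$, so this factor has majorant at most $P_l^*\exp\{2m^2(2S_lz+z^2)\}$.

At $z_0=\{m^2(1+|y|)\}^{-1}$, the majorant of $\tilde\sigma$ is therefore at most $CP^*$. Consequently that of $\tilde Q$ is at most a random variable $W$ with $\|W\|_4\le C$, and

$$\|\tilde Q_j(y)\|_\star\le W\{m^2(1+|y|)\}^j .$$

Now $\tilde\Gamma_j(\eta)[h_1,\dots,h_j]=E\{\tilde Q_j(J\eta)[Jh_1,\dots,Jh_j]\}$. In the vector-valued case there is one more argument $h_0$, entering through the factor $h_0^\top b(X)$. Lemma 2 and (3) give $\|\tilde\Gamma_j(\eta)\|_\star\le(Cjm)^{Cj}$. Since only $j\le Cm$ occurs, the complexity is at most $\ell^C$. ∎

## D Proof of Theorem 1

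Since $r\ge1/n$, if $\rho$ exceeds a fixed constant then so does $r$. In that case take $\hat\Theta_s=0$ and $\phi_s=0$. We may thus assume that $\rho$ is small.

Put $\varepsilon=e^{-\ell}\le\rho^{12}$ and $R=2B+3$. Write $\eta^*$ for the true parameter and $\theta^*=H(\eta^*)$. For the ATE, use $G(\eta)=E\{\tau(X)\}$ throughout.

### The moment equations

By (3) and Hölder's inequality, $H$, $G$ and their first three derivatives have operator norms at most $C$ on $\{|\eta|\le R\}$. The Jacobian $\nabla H$ is block lower triangular. Apart from the factor $\omega$ in the first block, its diagonal blocks are $E(w\,bb^\top)$ with

$$w=\sigma'(\eta_A),\qquad w=\sigma(\eta_A)g'(\eta_1),\qquad w=\{1-\sigma(\eta_A)\}g'(\eta_0).$$

Each weight is bounded below on the event that all three linear predictors lie in $[-t,t]$. The complement has probability at most $R^2/t^2$. For $u\in V$ of unit norm, it contributes at most $\|u\|_4^2R/t$ to $E(u^2)$, which is below $1/2$ for a large constant $t$. Hence each of these three matrices is at least $cI$.

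The off-diagonal blocks are bounded independently of $\omega$. A sufficiently large constant $\omega$ therefore gives $u^\top\nabla H(\eta)u\ge c|u|^2$ for all $u\in V^3$. Expanding $|u-\gamma\nabla Hu|^2$, we obtain constants $\gamma,c_1\in(0,1/2)$ with

$$\|I-\gamma\nabla H(\eta)\|_{op}\le1-2c_1\qquad(|\eta|\le R).\tag{6}$$

Let $|\theta-\theta^*|\le c_1$. By (6), the map $\eta\mapsto\eta+\gamma\{\theta-H(\eta)\}$ is a contraction of the unit ball about $\eta^*$ into itself. Its fixed point $\eta(\theta)$ solves $H(\eta)=\theta$. By the inverse function theorem, $F(\theta)\equiv G\{\eta(\theta)\}$ has three bounded derivatives, and $F(\theta^*)=\Theta_s$.

We will use the following consequence of Taylor's theorem and central differences. If $|f|\le\delta$ and $\|\nabla^3f\|_{op}\le\Lambda$ within distance $h\le1$ of $x$, then

$$\|\nabla f(x)\|_{op}+\|\nabla^2f(x)\|_{op}\le C(\delta/h^2+\Lambda h).\tag{7}$$

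Lemma 4 supplies $\tilde H$ and $\tilde G$ with errors at most $C\varepsilon$. Choose an integer $L$ with $\ell^2\le L\le\ell^C$ which bounds their complexities. Applying (7) with $h=\varepsilon^{1/3}$, and writing $M(\eta)=I-\gamma\nabla\tilde H(\eta)$, we find

$$\|\nabla\tilde H(\eta)-\nabla H(\eta)\|_{op}\le\varepsilon^{1/4},\qquad\|M(\eta)\|_{op}\le1-c_1\qquad(|\eta|\le R-1).$$

### Accuracy of the iteration

Fix $\theta$ with $|\theta-\theta^*|\le c_1$. Let $e=\eta-\eta(\theta)$ be the current error, and $e^+$ the error after one update. Initially $|e|\le B+1$. The bounds below preserve this inequality, so all iterates satisfy $|\eta|\le R-1$.

For $m=1$, (6) gives $|e^+|\le(1-2c_1)|e|+C\varepsilon$. For $m=L$, use

$$\theta-\tilde H(\eta)=-\nabla\tilde H(\eta)e+O(\varepsilon+\varepsilon^{1/4}|e|+|e|^2),\qquad\gamma\sum_{i<L}M^i\,\nabla\tilde H=I-M^L .$$

Since $\|M^L\|_{op}\le\varepsilon$ and $\|\sum_{i<L}M^i\|_{op}\le1/c_1$, it follows that $|e^+|\le C_1(\sqrt\varepsilon+|e|^2)$ for a constant $C_1\ge1$.

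Choose the constant $i_0$ so that $|e|\le1/(4C_1)$ after the first $i_0$ steps. Thereafter $x=2C_1|e|$ starts at most $1/2$ and obeys $x^+\le\max(4C_1^2\sqrt\varepsilon,x^2)$. After $\lceil\log_2\ell\rceil$ further steps, $|e|\le C\sqrt\varepsilon$. Therefore

$$|\tilde F(\theta)-F(\theta)|\le C\rho^6\qquad(|\theta-\theta^*|\le c_1).\tag{8}$$

### Complexity of the iteration

Regard one update as a map $(\eta,\theta)\mapsto(\eta^+,\theta)$. Its degree is at most $L^2$. For $j\ge1$, the Taylor coefficients of $M$ satisfy

$$\|M_j\|_\star\le(j+1)L^{j+1}\le(2L^2)^j,$$

while $\|M_0\|_\star\le1$. At $z=1/(8L^3)$, the majorant of $M$ is thus at most $1+1/L$. That of each $M^i$ with $i<L$ is at most $3$, and that of $\theta-\tilde H(\eta)$ is at most $C$.

The majorant of the update is then at most $CL$, so its complexity is at most $CL^4$. By (4), throughout the ball in (8), $\tilde F$ has complexity at most

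$$\mathcal L\equiv\exp\{C(\log\ell)^2\}\le\rho^{-1/10}.$$

In particular its degree is at most $n$, so the estimator is well defined. Applying (7) to $\tilde F-F$ with $h=\rho^2$ gives

$$|\nabla(\tilde F-F)(\theta^*)|+\|\nabla^2(\tilde F-F)(\theta^*)\|_{op}\le\rho.\tag{9}$$

### The remainder term

Substituting $U_i=\theta^*+(U_i-\theta^*)$ in Algorithm 1 gives the Hoeffding decomposition

$$\hat\Theta_s=\tilde F(\theta^*)+\sum_{j\ge1}\binom nj^{-1}\sum_{i_1<\dots<i_j}\tilde F_j(\theta^*)[U_{i_1}-\theta^*,\dots,U_{i_j}-\theta^*].$$

Its summands have mean zero and are uncorrelated. By (3) and $E(Y^4)\le B$, the covariance of $U$ is at most $CI$. Using $\binom nj\ge(n/j)^j$ and Lemma 1(i), the term of order $j$ has variance at most

$$(Cj/n)^j|\tilde F_j(\theta^*)|^2\le(Cjr)^j\|\tilde F_j(\theta^*)\|_\star^2 .$$

Set $\phi_s(Z)=\nabla F(\theta^*)^\top(U-\theta^*)$. It has mean zero, and $\|\phi_s\|_3\le C$ by Hölder's inequality. There are four contributions to $R_n$.

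- By (8), the bias is at most $C\rho^6\le Cr$.
- By (9), the term of order one differs from $n^{-1}\sum_i\phi_s(z_i)$ by at most $C\rho/\sqrt n\le Cr$ in $L_2$.
- For $j=2$, the norm $\|\cdot\|_\star$ is the operator norm, which is bounded by (9). This term has variance at most $Cr^2$.
- Since $j\le\mathcal L$ and $r\le\rho$, the remaining variances sum to at most $\sum_{j\ge3}(C\mathcal L^3r)^j\le C\mathcal L^9r^3\le Cr^2$.

Thus $\|R_n\|_2\le Cr$. ∎

### Proof of Corollary 1

When $\Theta_p\ge v_0$, we have $|\hat\Psi_s-\Psi_s|\le(|\hat\Theta_s-\Theta_s|+|\hat\Theta_p-\Theta_p|)/v_0$, which gives the risk bound.

Suppose $K=o(n)$ and $\Theta_p\ge2v_0$. The remainders are then $o_P(n^{-1/2})$, and the delta method gives the stated expansion for the untruncated ratio. Its influence curve is $\nabla\psi(\theta^*)^\top(U-\theta^*)$, where $\psi(\theta)$ is the TE-VIM at $\eta(\theta)$.

On a ball of fixed radius about $\theta^*$, $\psi$ takes values in $[0,1]$ and has bounded second derivative. Writing $d=\min(\Psi_s,1-\Psi_s)$, Taylor's theorem therefore gives $|\nabla\psi(\theta^*)|^2=O(d)$. The linear term is $O_P(\sqrt{d/n})$, so its modulus exceeds $d$ by at most $O_P(1/n)$. Truncation thus changes the estimator by $o_P(n^{-1/2})$. Normality follows from Lyapunov's theorem. ∎

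## E Proof of Theorem 2

Estimate the frequencies from half of the sample and project them onto $[q_0,1-q_0]$. Let $P_0$ be the resulting product law. Let $e_j(X_j)$ be $X_j$ standardised under $P_0$, and let $\delta_j$ be its mean under the true law. Since $k\ge2$,

$$E(|\delta|^4)\le Cp^2/n^2\le Cr^2.\tag{10}$$

Condition on this half of the sample, and take $b$ orthonormal under $P_0$. Assumption (B2) holds under both $P_0$ and the true law.

Generate $(X,X')$ under $P_0$ by resampling $X_s$. Relative to this law, the true law of the pair has density $w=\prod_i(1+\nu_i)$. Here the vector $\nu$ lists $\delta_je_j(X_j)$ for $j\le p$ and $\delta_je_j(X'_j)$ for $j\in s$. We have $|\nu|\le C|\delta|$, and under $P_0$ the sum $\varsigma=\sum_i\nu_i$ is sub-Gaussian with scale $C|\delta|$.

Write $\delta=c_0\eta_X$ and adjoin $\eta_X$ to the parameter. We will apply Appendix D with $2B+1$ in place of $B$, and the corresponding $R$. Choose $c_0$ so small that, whenever $|\eta_X|\le R$:

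- $|\nu|\le1/4$;
- the $L_2$ norms on $V$ under the two laws differ by at most a factor of two.

The second condition is possible by (3) and $\|w-1\|_2\le C|\delta|$.

By (10), the event $|\eta_X|>1$ has probability at most $Cr^2$. We truncate the final estimator to a bounded interval containing $\Theta_s$, so this event adds at most $Cr^2$ to the mean squared error. Otherwise the enlarged parameter has norm at most $2B+1$.

Adjoin the block $\omega'c_0^{-1}(e_j(X_j))_j$ to $U$. Its mean is $\omega'\eta_X$, and the covariance of $U$ remains bounded. The other blocks of $H$, and $G$, are now $P_0$-expectations with the additional factor

$$w=\exp\Big\{\varsigma+\sum_{l\ge2}\frac{(-1)^{l-1}}l\sum_i\nu_i^l\Big\}.$$

As a function of $(\varsigma,\nu)$, this factor is at least $e^{\varsigma-1}$, and it and its first three derivatives are at most $Ce^{|\varsigma|}$. The smoothness bounds therefore persist. So do the lower bounds on the diagonal blocks, after adding the condition $|\varsigma|\le t$. The Jacobian is still block triangular, and choosing first $\omega$ and then $\omega'$ large gives (6).

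It remains to extend Lemma 4. Append $(\varsigma,\nu)$, which is linear in $\eta_X$, to the vector $J\eta$. Replace $w$ by its Taylor polynomial $\tilde w$ of total degree $\ell^2$ at the origin. Bounding the series at $(2\varsigma,2\nu)$ term by term gives

$$|\tilde w-w|\le C2^{-\ell^2}e^{2|\varsigma|}.$$

For $l\ge2$, the form $(u_1,\dots,u_l)\mapsto\sum_i\prod_au_{a,i}$ has tensor square $\sum_{i,i'}\prod_aM_{a,ii'}$. This is at most $\prod_a|M_a|$ in modulus, so the form has $\star$-norm at most one. The majorant of $\sum_i\nu_i^l$ is thus at most $(|\nu|+z)^l$. For $z\le1/4$, that of $\tilde w$ is at most

$$\exp\Big\{|\varsigma|+z+\sum_{l\ge2}(|\nu|+z)^l/l\Big\}\le Ce^{|\varsigma|}.$$

Every fixed moment of $e^{|\varsigma|}$ is bounded, so both steps of Lemma 4 apply to $\tilde w\tilde Q$. Appendix D, applied to the second half of the sample, now gives the bound for $\Theta_s$. The bound for $\Psi_s$ follows as in Corollary 1. ∎

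## F Proofs of the lower bounds

We use Le Cam's and Fano's inequalities (Tsybakov, 2009, Chapter 2), with a dense mixture in the manner of Ingster et al. (2010). Unless stated otherwise, $\eta_A=\eta_0=0$. The Kullback–Leibler divergence between Bernoulli laws with logits $u$ and $u'$ is at most $(u-u')^2/8$.

### The term $\sqrt K/n$ in Theorem 3

Let $b'$ list $K'\ge K/4$ orthonormal mean-zero functions in $V$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^{K'}$, and set

$$f_\xi=t\,\xi^\top b',\qquad t^2=c_2\min(1,r),\qquad\mu_\xi=\sigma(\bar\eta+f_\xi),\qquad\bar\mu=E_\xi(\mu_\xi),$$

where $c_2$ is small, and $b'$ and $\bar\eta$ are chosen below. We compare the law with $\mu(1,\cdot)=\bar\mu$ against the mixture of the laws with $\mu(1,\cdot)=\mu_\xi$. In each case $\bar\mu$ is bounded away from zero and one.

The chi-squared divergence for $n$ observations satisfies

$$1+\chi^2=E_{\xi,\xi'}[\{1+h(\xi,\xi')\}^n],\qquad h(\xi,\xi')=\frac12E\left\{\frac{(\mu_\xi-\bar\mu)(\mu_{\xi'}-\bar\mu)}{\bar\mu(1-\bar\mu)}\right\}.$$

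For fixed $\xi'$, the function $h(\cdot,\xi')$ has mean zero and is $Ct^2$-Lipschitz. A mean-zero $a$-Lipschitz function on the sphere has moment generating function at most $\exp(C\lambda^2a^2/K')$ (Vershynin, 2018, Theorem 5.1.4). Thus

$$1+\chi^2\le\exp(Cn^2t^4/K')\le5/4$$

for small $c_2$. It remains to check that $\bar\mu$ lies in the model, and that the estimand under every $\mu_\xi$ differs from that under $\bar\mu$ by at least $ct^2$.

For (a), take $\bar\eta=0$ and let $b'$ span the mean-zero functions in $V$. By symmetry $\bar\mu=1/2$, which has VTE zero. By (3), $\mu_\xi=1/2+f_\xi/4+O(t^2)$ in $L_2$, so its VTE is at least $ct^2$.

For (b), at least half of the non-constant monomials in $V$ avoid $s$, or at least half meet $s$. Let $b'$ list that group. Take $\bar\eta=X_j/2$, with $j\in s$ in the first case and $j\notin s$ in the second.

Since $|b'(x)|$ is constant, the law of $f_\xi(x)$ is symmetric and does not depend on $x$. Hence $\bar\mu=\sigma(\alpha X_j)$ with $\alpha=1/2+O(t^2)$, which lies in the model. It has $\Psi_s=1$ in the first case and $\Psi_s=0$ in the second. As $\sigma'$ is even,

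$$\mu_\xi=\sigma(X_j/2)+\sigma'(1/2)f_\xi+O(t^2)\quad\text{in }L_2 .$$

In the first case $f_\xi$ is a function of $X_{-s}$, so $1-\Psi_s\ge ct^2$. In the second $E(f_\xi|X_{-s})=0$, so $\Psi_s\ge ct^2$. All these laws have VTE $\{\sigma(1/2)-1/2\}^2+O(t)\ge1/100$.

### The term $n^{-1/2}$ in Theorem 3

For (a), take the path $\eta_1=uv$, with $v$ a mean-zero function of unit norm and $u$ running from zero to a small constant.

For (b), take $\eta_1=(X_j\cos u+X_i\sin u)/2$ with $j\in s$ and $i\notin s$, as $u$ runs through a quarter circle. Here $\sigma'(\eta_1)\ge1/5$ on the range of $\eta_1$, so the VTE stays at least $1/100$.

Along each path the estimand changes by at least $c$. Divide the path into $\lceil C\sqrt n\rceil$ equal pieces. Some adjacent pair then has estimands differing by $c/\sqrt n$, and $n$-sample divergence at most $1/8$. Le Cam's inequality completes (a) and (b).

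### Part (c) of Theorem 3

By a volume comparison, the ball of radius $t$ in $V$ contains $2^K$ functions at mutual distance at least $t/2$. By (3), for small $t$ their images under $\sigma$ are at least $t/8-Ct^2\ge t/16$ apart.

Use these functions as values of $\eta_1$, or of $\eta_A$. The pairwise $n$-sample divergences are at most $nt^2/2$. Fano's inequality with $t^2=c\min(1,K/n)$ gives the result. ∎

### Proof of Proposition 1

We match moments, as Zeng et al. (2024) do for the ATE with discrete covariates. Within a stratum, let the three logits range over $[-1/2,1/2]$. The vector $\zeta=(\pi,\ \pi\mu(1,\cdot),\ (1-\pi)\mu(0,\cdot))$ then ranges over a set with non-empty interior, and

$$\tau=\zeta_2/\zeta_1-\zeta_3/(1-\zeta_1).$$

Fix an integer $m\ge1/\epsilon$. As a rational function, $\tau^2$ has a double pole at $\zeta_1=0$. It is therefore not in the span of $\tau$ and the polynomials of degree at most $m$. Hence some finitely supported signed measure annihilates that span but not $\tau^2$. Its normalised positive and negative parts are two priors with the same moments of $\zeta$ up to order $m$, and different variances of $\tau$.

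Draw the strata independently from either prior. The probability that some stratum contains more than $m$ observations is at most $n^{m+1}/K^m\to0$. Otherwise, each stratum's likelihood is a polynomial in $\zeta$ of degree at most $m$, so the two mixtures agree. By the law of large numbers, the VTE converges to different constants under the two priors, which rules out uniform consistency. ∎
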